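# The Optimal Lower Bound for Agnostic List Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In list regression, a learner predicts $k$ real numbers and is charged the distance from the label to the nearest one. Pabbaraju and Sarmasarkar characterized the agnostic version of this task by the $(\gamma,k)$-fat-shattering dimension. They proved that every class of dimension $d$ needs $\widetilde\Omega(d/k^k)$ samples to reach excess error $\gamma/(8(k+1))$, and they asked for the correct dependence on $k$.

We show that the best possible form of this lower bound is $\Theta(d/\sqrt k)$. More generally, let $k\ge2$, let the excess error $\varepsilon$ and failure probability $\delta$ satisfy $\delta\le\varepsilon\le\gamma/(8(k+1))$, and let $d$ be large. Then every class of dimension $d$ needs $\Omega(\gamma d/(\varepsilon k^{3/2}))$ samples. We also construct a class of dimension $d$ for which this many suffice. The two bounds agree up to an absolute constant.

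## 1 Introduction

A list learner answers each query with $k$ guesses, and only its best guess counts. This relaxation makes many more classes learnable. Its theory has been developed for PAC classification [CP23, HMW24] and online classification [MSTY23]. For classification, the effect of the list size on sample complexity is now well understood [HMMS26, Pab26].

Pabbaraju and Sarmasarkar [PS24] extended the theory to real-valued labels. Their $(\gamma,k)$-fat-shattering dimension counts the points on which a class can choose freely among $k+1$ intervals, or *buckets*, separated by gaps of width $2\gamma$. For $k=1$ it is the usual fat-shattering dimension [ABCH97]. They showed that a class is agnostically $k$-list learnable exactly when this dimension is finite at every scale. In particular, when $\varepsilon,\delta\le\gamma/(8(k+1))$, every class of dimension $d$ needs
$$\widetilde\Omega(d/k^k)\tag{1}$$
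samples. They identify the dependence on $k$ as the widest gap in their results. To our knowledge, (1) has not been improved. The classification results above concern exact labels, and the recent sharp results on fat-shattering [AMM+26] concern $k=1$.

The difficulty is that shattering prescribes only the bucket of each value. The position within the bucket can carry information about the target at other points, an effect that goes back to [BLW94]. The proof of (1) avoids this by using packing numbers to find a *strongly* shattered set, on which each bucket contributes one fixed value (cf. [Sim97]). A strongly shattered set of size $d$ forces $\Omega(d)$ samples [PS24, Section 3.2.1]. One might therefore expect the entire factor $k^k$ to be an artifact of the proof. We show that exactly a factor $\sqrt k$ of it is real.

### 1.1 Overview of Results

Our first result replaces $k^k$ by $\sqrt k$, removes the logarithmic factors from (1), and grows as $\varepsilon$ decreases.

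**Theorem 1** (Informal, see Theorem 3). *For $\delta\le\varepsilon\le\gamma/(8(k+1))$, every class with $(\gamma,k)$-fat-shattering dimension $d\gtrsim k\log(1/\varepsilon)$ needs $\Omega\big(\gamma d/(\varepsilon k^{3/2})\big)$ samples for agnostic $k$-list regression.*

Our second result shows that this cannot be improved.

**Theorem 2** (Informal, see Theorem 4). *For every $k\ge2$ and all large $d$, some class with $(\gamma,k)$-fat-shattering dimension $d$ is agnostically $k$-list learnable from $O\big(\gamma d/(\varepsilon k^{3/2})\big)$ samples.*

Here is the intuition for the square root, at $\varepsilon\approx\gamma/k$. A list must omit one bucket at each point. For any bucket pattern, about $d/k$ nats suffice to name a safe omission at all $d$ points. A class can write this message into its labels, using shifts of size $w$.

Two constraints then govern a learner with $m$ samples. First, the shifts themselves have to be learned. This costs excess error about $wd/(km)$, so they need $w\lesssim\gamma m/d$. Second, an adversary can hide the shifts under noise of size $w$. However, a list learner beats every single hypothesis at a noisy point that it has already seen, so the noise gives it an advantage of about $wm/d$. Hiding therefore fails once $w\gtrsim\gamma d/(km)$. The two constraints meet at $m\approx d/\sqrt k$ and $w\approx\gamma/\sqrt k$.

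The lower bound uses no packing numbers. We add Laplace noise to the labels, which turns absolute loss into log-loss. An accurate list then certifies that further labels reveal little information. We reveal labels in stages, doubling their number while halving the noise, so that the leaked information forms a geometric series. Adding noise to prevent identification of the target is an idea of [BLW94]. Bounding mutual information through a reference density is standard [YB99], as is diluting a distribution with one heavy point [EHKV89].

In the matching class, the message is a sparse random set of points whose labels are slightly shifted. We show that either the sample narrows the message down to a few candidates, or a predictor that ignores the message is already competitive. As in Good–Turing estimation [Goo53], the points seen once stand in for the points not seen.

## 2 Preliminaries and Notation

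Throughout, $q=k+1$ and logarithms are natural. A *list* $L$ consists of between one and $k$ numbers in $[0,1]$. Its loss on $y\in\mathbb R$ is $\ell(L,y)=\min_{e\in L}|e-y|$. The error of a list hypothesis $\mu$ under a distribution $\mathcal D$ is $\mathrm{err}_{\mathcal D}(\mu)=\mathbb E_{(x,y)\sim\mathcal D}\,\ell(\mu(x),y)$. If an interval contains all the predictions being compared, then clipping a label to that interval changes all their losses by the same amount.

### 2.1 PAC Learnability

The next two definitions follow [PS24].

**Definition 1** (Agnostic sample complexity). For $\mathcal H\subseteq[0,1]^{\mathcal X}$, let $m^k_{\mathcal H}(\varepsilon,\delta)$ be the least $m$ for which some, possibly randomized, algorithm has the following guarantee. Given $m$ i.i.d. examples from any distribution $\mathcal D$ on $\mathcal X\times[0,1]$, with probability at least $1-\delta$ it outputs a $k$-list hypothesis of error at most $\inf_{h\in\mathcal H}\mathrm{err}_{\mathcal D}(h)+\varepsilon$.

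**Definition 2** ($(\gamma,k)$-fat-shattering). Give each point $x$ of a finite set $S$ anchors $c_{x,1}<\dots<c_{x,k}$ in $[0,1]$, consecutive ones at least $2\gamma$ apart. The anchors cut $\mathbb R$ into $q$ half-open *cells*, numbered $0,\dots,k$. *Bucket* $\sigma$ is the part of cell $\sigma$ at distance at least $\gamma$ from every anchor.

The class $\mathcal H$ *$(\gamma,k)$-fat-shatters* $S$ if, for some choice of anchors, every pattern $s\in\{0,\dots,k\}^S$ has a hypothesis $h_s\in\mathcal H$ with $h_s(x)$ in bucket $s_x$ for all $x\in S$. The $(\gamma,k)$-fat-shattering dimension is the largest size of such a set.

### 2.2 Information and Laplace Noise

We use Fano's inequality and two other standard facts. First, for any reference law $Q_F$ that depends only on $F$,
$$I(s;Y\mid F)\le\mathbb E\,\mathrm{KL}(P_{Y\mid s,F}\,\|\,Q_F).\tag{2}$$
Second, for a random $\sigma\in\{0,\dots,k\}$ and a fixed function $g$, the Gibbs variational principle gives
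$$\mathbb E\,g(\sigma)\ge-\ln\Big(\frac1q\sum_{i=0}^k e^{-g(i)}\Big)-\big(\ln q-H(\sigma)\big).\tag{3}$$

Let $\mathrm{Lap}(w)$ have density $e^{-|z|/w}/(2w)$. For $Z\sim\mathrm{Lap}(w)$ and $u\ge0$,
$$\mathbb E|u+Z|=w+\psi_w(u),\qquad\text{where }\psi_w(u)=u-w+we^{-u/w}.$$
We have $\psi_w(0)=0$ and $\psi_w'(u)=1-e^{-u/w}$. Hence $0\le\psi_w(u)\le u$, and
$$\psi_{w'}\le2\psi_w\quad\text{whenever }w'\ge w/2.\tag{4}$$

## 3 Lower Bound for Agnostic List Regression

**Theorem 3** (Lower bound for every class). *Let $k\ge1$ and $\varepsilon+\delta\le\gamma/(4q)$. If $\mathcal H$ $(\gamma,k)$-fat-shatters $d\ge400\,q\ln\frac1{\varepsilon+\delta}$ points, then*
$$m^k_{\mathcal H}(\varepsilon,\delta)\ \ge\ 10^{-7}\,\frac{\gamma d}{(\varepsilon+\delta)\,q^{3/2}}.$$

Throughout this section, identify the shattered set with $[d]$, fix any point $x_0$, and write
$$\eta=\varepsilon+\delta,\qquad m=m^k_{\mathcal H}(\varepsilon,\delta),\qquad R=6\eta m.$$
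Section 3.1 turns the learner into a rule that predicts from a random subset of the labels. Section 3.2 bounds the loss of any list from below, as long as the bucket remains uncertain. Section 3.3 runs the rule in stages and tracks that uncertainty. Section 3.4 combines these estimates.

### 3.1 Learning from a Random Subset

**Lemma 1** (Random subset). *Let $U\subseteq[d]$ and $1\le t\le|U|$. There is a randomized rule that receives a number $y_0\in[0,1]$ and the labels on a $t$-subset $B\subseteq U$, and outputs a list hypothesis $L$ with the following property. For every $y\in\mathbb R^U$ and every $h\in\mathcal H$ with $|h(x_0)-y_0|\le\eta$, if $B$ is uniformly random, then*
$$\mathbb E\,\frac1{|U|}\sum_{x\in U}\ell(L(x),y_x)\le\frac1{|U|}\sum_{x\in U}|h(x)-y_x|+\max\{\eta,\,R/t\}.$$

The proof is in Appendix A.1. The average on the left includes the points of $B$, where the rule may have zero loss. This is the source of the terms involving $t/d$ below.

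### 3.2 Lists under Laplace Noise

A list can gain on a noisy label by placing several entries near it. It must then leave other cells empty, and the next lemma shows that this does not pay while the bucket is uncertain.

**Lemma 2** (One point). *Fix a shattered point and a list $L$. Let $v$ be a random value that always lies in some bucket, and let $\sigma$ be the index of that bucket. Let $Z\sim\mathrm{Lap}(w)$ be independent of $v$, with $w\le\gamma/(100q^{1/4})$. Then*

*(a)* $\ \displaystyle\mathbb E\,\ell(L,v+Z)-w\ \ge\ \tfrac14\,\mathbb E\,\psi_w(\ell(L,v))+\gamma\Big(\frac{0.38}{q}-\big(\ln q-H(\sigma)\big)\Big)$;

*(b)* $\ H(\sigma\mid v+Z)\le\ln(q/k)$.

*Proof.* The assumption on $w$ gives $e^{-\gamma/(4w)}\le1/(100q)$. Let $g(i)$ be $1/2$, $0$ or $-1/10$ according as cell $i$ contains zero, one, or at least two entries of $L$.

Fix $v$, and put $u=\ell(L,v)$ and $E=\mathbb E_Z\,\ell(L,v+Z)-w$. The triangle inequality gives $E\ge\max\{u-w,0\}-w$. We claim that
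$$E\ge\tfrac14\psi_w(u)+\gamma g(\sigma)-\frac{\gamma}{100q}.\tag{5}$$

- If cell $\sigma$ is empty, then $u\ge\gamma$, so $E\ge u-2w\ge u/4+\gamma/2$.
- If it has at least two entries, then $E\ge(u-w)/4-w\ge u/4-\gamma/10$.
- If it has one entry and $u\ge\gamma/2$, then $E\ge u-2w\ge u/4$.
- If it has one entry and $u<\gamma/2$, then all other entries are at least $\gamma$ from $v$. The entry in the cell is therefore nearest to $v+Z$ whenever $|Z|\le\gamma/4$. Hence
$$E\ge\psi_w(u)-\mathbb E\big[(u+|Z|)\mathbf 1\{|Z|>\gamma/4\}\big]\ge\psi_w(u)-\gamma e^{-\gamma/(4w)}.$$

This proves (5). Now let $N_0$ count the empty cells and $N_2$ the cells with at least two entries. Since $|L|\le q-1$, we have $N_0\ge N_2+1$. Therefore
$$\frac1q\sum_i e^{-g(i)}\le1-\frac{0.39N_0-0.11N_2}{q}\le1-\frac{0.39}{q}.$$
Averaging (5) and applying (3) gives (a).

For (b), the value $v+Z$ leaves cell $\sigma$ with probability $p\le e^{-\gamma/w}\le(100q)^{-4}$. Fano's inequality gives $H(\sigma\mid v+Z)\le2\sqrt p+p\ln q\le1/q\le\ln(q/k)$. ∎

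### 3.3 Revealing the Labels in Stages

Let $2^J$ be the largest power of two not exceeding $d/(100\sqrt q)$. For $0\le j\le J$, set
$$t_j=2^j,\qquad w_j=w_*\min\{2^{J-j},\,q^{1/4}\},\qquad\text{where }w_*=\frac{\gamma}{100\sqrt q}.$$
Every $w_j$ meets the condition of Lemma 2, and $w_j\ge w_{j-1}/2$.

Draw $s$ uniformly from $\{0,\dots,k\}^d$ and put $h=h_s$. Let $y_0$ be $h(x_0)$ rounded down to a multiple of $\eta$. Starting from $U_0=[d]$, stage $j$ does the following.

1. Choose a uniformly random $t_j$-subset $B_j\subseteq U_j$, and put $U_{j+1}=U_j\setminus B_j$.
2. For each $x\in B_j$, reveal $h(x)+Z_x$, where the $Z_x\sim\mathrm{Lap}(w_j)$ are independent.
3. Apply the rule of Lemma 1, with $U=U_j$, to $y_0$ and these labels. Call its output $L_j$.

Every $U_j$ has at least $d/2$ points. Let $F_j$ consist of $y_0$ and all the sets, labels and random coins of stages $0,\dots,j$. We track two numbers:
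$$V_j=\mathbb E\,\psi_{w_j}\big(\ell(L_j(x),h(x))\big),\qquad\Delta_j=|U_{j+1}|\ln q-H(s_{U_{j+1}}\mid F_j),$$
where $x$ is uniform in $U_{j+1}$. The first measures the error on the unused points. The second measures how much is known about their buckets. We also set $F_{-1}=y_0$, $L_{-1}\equiv\{0\}$ and $V_{-1}=1$.

The next two lemmas bound each of these numbers in terms of the other.

**Lemma 3** (Accuracy). *If $\Delta_j\le d/(25q)$, then*
$$V_j+\frac{\gamma}{10q}\le8\Big(\frac R{t_j}+\frac{w_jt_j}{d}\Big).\tag{6}$$

*Proof.* Draw the stage-$j$ noise for all points of $U_j$ before choosing $B_j$. Apply Lemma 1 to each realization of $h$ and the noise, and take expectations. The expected average loss of $L_j$ on $U_j$ is at most $w_j+\eta+R/t_j$.

Now discard the nonnegative terms that come from $B_j$. We have $|U_j|/|U_{j+1}|\le1+2t_j/d\le1.02$ and $\eta\le\gamma/(4q)$. So for $x$ uniform in $U_{j+1}$,
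$$\mathbb E\,\ell(L_j(x),h(x)+Z_x)-w_j\le\frac{2w_jt_j}d+\frac{2R}{t_j}+\frac{0.255\,\gamma}q.$$

Here $Z_x$ is independent of $(s,F_j,x)$. By subadditivity of entropy,
$$\ln q-H(s_x\mid F_j,x)\le\Delta_j/|U_{j+1}|\le0.08/q.$$
Lemma 2(a), applied conditionally on $(F_j,x)$, shows that the same excess loss is at least $V_j/4+0.3\gamma/q$. Comparing the two bounds gives (6). ∎

**Lemma 4** (Information). *For every $j$,*
$$\Delta_j\le\ln\frac2\eta+\sum_{i=0}^jt_i\ln\Big(1+\frac{2V_{i-1}}{w_i}\Big).\tag{7}$$

*Proof.* The number $y_0$ takes at most $2/\eta$ values, so $I(s;y_0)\le\ln(2/\eta)$. The random sets and coins carry no information about $s$.

For the labels of stage $i$, let $\lambda=w_i+2V_{i-1}$. Apply (2), taking as reference the product over $x\in B_i$ of the densities
$$Q_x(y)=\frac1{|L_{i-1}(x)|}\sum_{e\in L_{i-1}(x)}\frac{e^{-|y-e|/\lambda}}{2\lambda}.$$
Put $u_x=\ell(L_{i-1}(x),h(x))$. Keeping only the entry nearest to $h(x)$, the divergence at $x$ is at most
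$$\ln k+\ln\frac\lambda{w_i}+\frac{w_i+\psi_{w_i}(u_x)}\lambda-1.$$
A random point of $B_i$ is uniform in $U_i$, so (4) gives $\mathbb E\,\psi_{w_i}(u_x)\le2V_{i-1}$. For $i=0$ this holds because $u_x\le1$. Stage $i$ therefore reveals at most $t_i\ln k+t_i\ln(1+2V_{i-1}/w_i)$ nats about $s$.

Let $T=t_0+\dots+t_j$, and let $K$ be the right side of (7). We have shown that
$$H(s\mid F_j)\ge d\ln q-T\ln k-K.$$
By Lemma 2(b), the buckets of the $T$ used points have conditional entropy at most $T\ln(q/k)$. Subtracting, we get $H(s_{U_{j+1}}\mid F_j)\ge(d-T)\ln q-K$. ∎

### 3.4 Inferring the Sample Complexity Bound

*Proof of Theorem 3.* Suppose for contradiction that $R\le10^{-4}w_*d/q$. We show by induction that $\Delta_j\le d/(25q)$ for all $j\le J$.

Assume this for all indices below $j$. For $1\le i\le j$, Lemma 3 at index $i-1$ gives
$$\frac{2V_{i-1}}{w_i}\le\frac{32R}{t_iw_i}+\frac{16t_i}d.$$
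For $a,b\ge0$ we have $\ln(1+a+b)\le\min\{a,\sqrt a\}+b$. So term $i$ of (7) is at most
$$\min\Big\{\frac{32R}{w_i},\ \sqrt{\frac{32Rt_i}{w_i}}\Big\}+\frac{16t_i^2}d.$$
We bound the right side of (7) in four parts.

- The terms $16t_i^2/d$ sum to at most $\frac{64}3t_J^2/d\le0.003\,d/q$.
- For stages with $2^{J-i}\le q^{1/4}$, use the first entry of the minimum. These terms sum to at most $64R/w_*\le0.007\,d/q$.
- For the other stages, $t_i\le d/(100q^{3/4})$ and $R/w_i\le10^{-4}d/q^{5/4}$. The second entries form a geometric series with ratio $2^{-1/2}$ and largest term at most $0.0057\,d/q$. They sum to at most $0.02\,d/q$.
- It remains to bound $\ln(2/\eta)$ and the term $i=0$. Shattering forces $\gamma\le1/2$, so $\eta\le1/16$. Also $w_0\ge w_*\ge\eta/25$. The two terms total at most $\ln(102/\eta^2)\le4\ln(1/\eta)\le0.01\,d/q$.

The four parts add up to $d/(25q)$, which completes the induction.

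Lemma 3 therefore applies at $j=J$. There $w_J=w_*$ and $d/(200\sqrt q)\le t_J\le d/(100\sqrt q)$, so
$$\frac\gamma{10q}\le8\,(0.02+0.01)\frac{w_*}{\sqrt q}=\frac{0.0024\,\gamma}q.$$
This is a contradiction. Hence $6\eta m=R>10^{-6}\gamma d/q^{3/2}$, and the theorem follows. ∎

## 4 A Class that Attains the Lower Bound

**Theorem 4** (Matching example). *There is an absolute constant $C$ with the following property. Let $k\ge2$, $0<\gamma\le1/(4q)$ and $\varepsilon,\delta\in(0,1)$. For all sufficiently large $d$, some class $\mathcal H\subseteq[0,1]^{[d]}$ with $(\gamma,k)$-fat-shattering dimension $d$ satisfies*
$$m^k_{\mathcal H}(\varepsilon,\delta)\le C\,\frac{\gamma d}{\varepsilon q^{3/2}}.$$

We assume $k\ge500$ in this section. For $2\le k<500$ a full product class works, as shown in Appendix B.3. Asymptotic notation refers to $d\to\infty$ with $k,\gamma,\varepsilon,\delta$ fixed, and it is uniform over distributions.

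### 4.1 Construction of the Class

Set
$$\Gamma=4\gamma,\qquad f=\frac1{\sqrt q},\qquad a=\frac{4\Gamma}{\sqrt q},\qquad\tau=\frac{2d}q,\qquad N=\lceil dq\,e^{d/k}\rceil.$$
Note that $a\le\Gamma/2$, $f\le1/8$ and $\Gamma/q=af/4$.

**Claim 5** (Omissions and sparse sets).

*(a) For every $d$, there are $b_1,\dots,b_N\in\{0,\dots,k\}^d$ such that each pattern $s$ differs from some $b_u$ in every coordinate.*

*(b) For large $d$, there are sets $D_1,\dots,D_N\subseteq[d]$ such that, for every $S\subseteq[d]$, fewer than $d$ indices $u$ violate*
$$\tfrac12f|S|-\tau\le|D_u\cap S|\le2f|S|+\tau.\tag{8}$$

Random choices satisfy both parts (Appendix B.1). We call $u$ *atypical for $S$* if it violates (8).

Let $\mathcal H$ consist of the functions
$$h_{u,s}(x)=\Gamma s_x+a\,\mathbf 1\{x\in D_u\},\qquad\text{where }u\in[N]\text{ and }s_x\ne b_u(x)\text{ for all }x.$$
By Claim 5(a), $\mathcal H$ $(\gamma,k)$-fat-shatters $[d]$, with anchors $c_{x,i}=\Gamma i-\gamma$.

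A learner that knew $u$ could output the list hypothesis
$$\mu_u(x)=\{\Gamma\sigma+a\,\mathbf 1\{x\in D_u\}:\ \sigma\ne b_u(x)\},$$
which contains $h_{u,s}(x)$ for every allowed $s$.

### 4.2 Construction of the Learner

Let $G=\{0,\Gamma,\dots,\Gamma k\}$, and let $\Lambda=G\cup(G+a)$, which contains every value that $\mathcal H$ takes. All our predictions lie in $[0,\Gamma q]$, so we clip labels to that interval. Call a label $y$ *clean* if it is within $a/4$ of $G$, and *noisy* otherwise.

At a point where it has seen a label $y$, the learner uses a list $M(y)$ that is dense near $y$. This list consists of an element of $\Lambda$ nearest to $y$, together with those of the numbers
$$y\pm a\,(1.05^{\,j}-1),\qquad j=0,1,2,\dots,$$
that lie in $[0,\Gamma q]$. It has at most $2+2\log_{1.05}(1+q^{3/2}/4)\le k$ entries. The next lemma, proved in Appendix B.2, shows how much it gains from noise.

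**Lemma 6** (Gain at a seen point). *If $y,y'\in[0,\Gamma q]$ are i.i.d. and $v\in\Lambda$, then*
$$\mathbb E\,\ell(M(y'),y)\le\mathbb E|y-v|-\frac a{16}\Pr\big[|y-v|>a/4\big].$$

> **Algorithm 1.** Let $n=\lceil180\,ad/(\varepsilon q)\rceil$.
>
> 1. Draw $\mathrm{Poisson}(n)$ examples, and give up if more than $2n$ are required. Among the points seen exactly once, let $T_{\rm c}$ be those with a clean label and $T_{\rm n}$ those with a noisy label.
> 2. Define the *default predictor* $\mu_0$ as follows. At a seen point with first label $y$, it predicts $M(y)$. At each unseen point, independently, it predicts $G$ with a uniformly random element removed.
> 3. Form a set of candidates. It contains $\mu_u$ for each $u$ that is atypical for $T_{\rm c}$ or for $T_{\rm n}$. It also contains every predictor obtained from $\mu_0$ by replacing the lists at up to $\sqrt d$ points with single elements of $\Lambda$.
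> 4. Return the candidate with the least empirical error on a fresh sample.

There are at most $2d+(2qd+1)^{\sqrt d}$ candidates. By Hoeffding's inequality and a union bound, $o(d)$ fresh examples suffice for step 4 to come within $\varepsilon/2$ of the best candidate with probability $1-\delta/2$. Step 1 gives up with probability $o(1)$. The total sample size is $2n+o(d)$, which is at most an absolute constant times $\gamma d/(\varepsilon q^{3/2})$ for large $d$.

### 4.3 Bounding the Excess Error

*Proof of Theorem 4 for $k\ge500$.* Fix a distribution with marginal $P$ on $[d]$. Let $h=h_{u,s}$ be a best hypothesis, and write $D=D_u$. It suffices to show that, with probability $1-o(1)$, some candidate has error at most $\mathrm{err}(h)+\varepsilon/2$.

In step 1, the numbers of examples at different points are independent Poisson variables with means $\lambda_x=nP(x)$. Let $\pi_x$ be the probability that a label at $x$ is noisy, and put
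$$\alpha_x=\Pr[x\in T_{\rm c}]=\lambda_xe^{-\lambda_x}(1-\pi_x),\qquad\beta_x=\Pr[x\in T_{\rm n}]=\lambda_xe^{-\lambda_x}\pi_x.$$
Write $\alpha,\beta$ for their sums over $[d]$, and $\alpha_D,\beta_D$ for their sums over $D$. We distinguish two cases, according to whether
$$\alpha_D\ge\tfrac12f\alpha-2\tau\qquad\text{and}\qquad\beta_D\le2f\beta+2\tau.\tag{9}$$

**Case 1: (9) fails.** The sizes of $T_{\rm c}$, $T_{\rm c}\cap D$, $T_{\rm n}$ and $T_{\rm n}\cap D$ have means $\alpha,\alpha_D,\beta,\beta_D$ and variances at most $d$. By Chebyshev's inequality, all four are within $\tau/2$ of their means with probability $1-o(1)$. In that event, $u$ is atypical for $T_{\rm c}$ or $T_{\rm n}$. So $\mu_u$ is a candidate, and its error is at most $\mathrm{err}(h)$.

**Case 2: (9) holds.** Let
$$X_x=P(x)\,\mathbb E_{y\mid x}\big[\ell(\mu_0(x),y)-|y-h(x)|\big]$$
be the contribution of $x$ to the excess error of $\mu_0$. These random variables are independent, and $|X_x|\le P(x)$. We bound $n\,\mathbb EX_x$ by treating unseen and seen points separately.

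Suppose first that $x$ is unseen, which has probability $e^{-\lambda_x}$. Removing a random element of $G$ raises the expected loss by at most $\Gamma/q=af/4$. It remains to compare $\mathrm{dist}(y,G)$ with $|y-h(x)|$.

- If $x\notin D$, then $h(x)\in G$, so the difference is at most $0$.
- If $x\in D$, then $h(x)$ is at distance exactly $a$ from $G$. The difference is at most $a$ for a noisy label, and at most $a/4-3a/4=-a/2$ for a clean one.

Suppose next that $x$ is seen. Lemma 6 shows that the expected excess loss is nonpositive. If $x\notin D$, every noisy label is more than $a/4$ from $h(x)$. This event then contributes at most
$$-\frac a{16}\lambda_x(1-e^{-\lambda_x})\pi_x\le-\frac a{16}\beta_x^2$$
to $n\,\mathbb EX_x$, where we used $\lambda e^{-\lambda}\le1-e^{-\lambda}$.

Together, these bounds give $n\,\mathbb EX_x\le a\,e_x$, where
$$e_x=\frac f4(\alpha_x+\beta_x)+\begin{cases}\beta_x-\alpha_x/2,&x\in D,\\-\beta_x^2/16,&x\notin D.\end{cases}$$

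Let $\beta'=\beta-\beta_D$. By (9) and $f\le1/8$, we have $\beta\le\frac43\beta'+\frac83\tau$. By Cauchy–Schwarz, $\sum_{x\notin D}\beta_x^2\ge\beta'^2/d$. When we apply (9) to the sum of the $e_x$, the terms in $\alpha$ cancel, and we obtain
$$\sum_xe_x\le\frac94f\beta+3\tau-\frac{\beta'^2}{16d}\le4\tau+3f\beta'-\frac{\beta'^2}{16d}\le4\tau+36f^2d=\frac{44d}q.$$

At most $\sqrt d$ points have $P(x)>d^{-1/2}$. Consider the candidate that predicts $\{h(x)\}$ at these points and follows $\mu_0$ elsewhere. Its excess error is the sum of $X_x$ over the remaining points. Since every $e_x\ge-1$, this sum has expectation at most
$$\frac an\Big(\frac{44d}q+\sqrt d\Big)\le\frac\varepsilon4$$
for large $d$. Its variance is at most the sum of $P(x)^2$ over those points, which is at most $d^{-1/2}$. By Chebyshev's inequality, the excess error is at most $\varepsilon/2$ with probability $1-o(1)$. ∎

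**Remark** (Strong shattering loses a factor $k$). The comparison of dimensions used in [PS24] cannot be sharpened enough to give Theorem 3. Apply Claim 5(a) with $d=k$, so that $N=O(k^2)$. For small $\gamma$, take all functions $x\mapsto2\gamma(Ns_x+u)$ with $s_x\ne b_u(x)$ for every $x$. This class has $O(k^3)$ labels and fat-shatters all $k$ points. A single label determines $u$, which leaves only $k$ possible labels at any other point. Hence no two points are strongly shattered. Products of this class over disjoint domains keep the ratio $k$ in arbitrarily large dimension.

## 5 Conclusion

We determined how many samples a fat-shattered set forces on an agnostic list learner. Let $k\ge2$, $\gamma\le1/(4(k+1))$ and $\delta\le\varepsilon\le\gamma/(8(k+1))$, and let $d$ be large. Among classes of $(\gamma,k)$-fat-shattering dimension $d$, the least possible sample complexity is
$$\Theta\Big(\frac{\gamma d}{\varepsilon k^{3/2}}\Big).$$
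At $\varepsilon=\gamma/(8(k+1))$, this is $\Theta(d/\sqrt k)$. A fat-shattered set can thus be easier than a strongly shattered set of the same size by a factor of order $\sqrt k$, and by no more.

Like (1), our lower bound passes through expected error, so it needs a small failure probability. The usual confidence amplification does not remove this requirement, because the excess error of a list can be negative.

**Open Problem.** Does the lower bound $\Omega(\gamma d/(\varepsilon k^{3/2}))$ hold for every class when $\delta$ is an absolute constant?

## A Proofs from Section 3

### A.1 Proof of Lemma 1

By clipping, we may assume $y\in[0,1]^U$. Let $p=1$ if $t\ge m$, and $p=t/(2m)$ otherwise. Define a distribution $\mathcal D$ as follows. With probability $1-p$, it outputs $(x_0,y_0)$. With probability $p$, it outputs $(x,y_x)$ for a uniform $x\in U$.

Let $\mathcal E$ be the event that at most $t$ of $m$ independent draws use the second option. This event is certain if $t\ge m$. Otherwise it has probability at least $1/2$, by Markov's inequality.

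The rule simulates a sample from $\mathcal D^m$ conditioned on $\mathcal E$. It first draws the options and the points, without labels. It then maps the distinct points drawn under the second option into $B$ by a uniformly random injection, and attaches the labels of their images. Since $B$ is uniform, this is a uniformly random injection into $U$, so the simulated sample has the correct law. The rule runs the learner of Definition 1 on this sample.

If $t\ge m$, the expected error is at most $\mathrm{err}_{\mathcal D}(h)+\varepsilon+\delta$, which gives the claim. If $t<m$, the learner fails with conditional probability at most $2\delta$. Losses lie in $[0,1]$, so
$$p\,\mathbb E\,\frac1{|U|}\sum_{x\in U}\ell(L(x),y_x)\le\mathrm{err}_{\mathcal D}(h)+\varepsilon+2\delta\le\frac p{|U|}\sum_{x\in U}|h(x)-y_x|+3\eta.$$
Dividing by $p$ gives the claim, because $3\eta/p=R/t$. ∎

## B Proofs from Section 4

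### B.1 Proof of Claim 5

For (a), choose the $b_u$ independently and uniformly. A fixed pattern differs from $b_u$ everywhere with probability $(k/q)^d\ge e^{-d/k}$. The expected number of patterns for which no $u$ works is at most $q^d\exp(-Ne^{-d/k})\le q^de^{-dq}<1$.

For (b), put each point into each $D_u$ independently with probability $f$. Fix $S$ and $u$, and let $X=|D_u\cap S|$ and $\nu=f|S|$. Then
$$\mathbb Ee^{X}\le e^{(e-1)\nu}\le e^{2\nu},\qquad\mathbb Ee^{-X}\le e^{-(1-1/e)\nu}\le e^{-\nu/2}.$$
By Markov's inequality, (8) fails with probability at most $2e^{-\tau}$.

Since $1/k<2/q$, we have $8N\le e^\tau$ for large $d$. The probability that at least $d$ indices are atypical for $S$ is then at most $(2Ne^{-\tau})^d\le4^{-d}$. A union bound over the $2^d$ sets $S$ finishes the proof. ∎

### B.2 Proof of Lemma 6

Choose $j\ge0$ with $1.05^{\,j}a\le|y-y'|+a<1.05^{\,j+1}a$. One of the numbers $y'\pm a(1.05^{\,j}-1)$ lies between $y'$ and $y$, and so belongs to $M(y')$. It shows that
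$$\ell(M(y'),y)\le\frac{|y-y'|+a}{20}.\tag{10}$$

Put $r=|y-v|$ and $r'=|y'-v|$, and let $\mathcal B$ be the event that $\max\{r,r'\}>a/4$. Distinct elements of $\Lambda$ are at least $a$ apart. So outside $\mathcal B$, the list $M(y')$ contains $v$, and its loss is at most $r$.

On $\mathcal B$ we have $a<4(r+r')$, so (10) bounds the loss by $(r+r')/4$. By symmetry, $\mathbb E[r\mathbf 1_{\mathcal B}]=\frac12\mathbb E[(r+r')\mathbf 1_{\mathcal B}]$. Hence
$$\mathbb E\,\ell(M(y'),y)-\mathbb Er\le-\tfrac14\mathbb E[(r+r')\mathbf 1_{\mathcal B}]\le-\frac a{16}\Pr[r>a/4].\qquad∎$$

### B.3 Proof of Theorem 4 for $2\le k<500$

Take $\mathcal H=G^{[d]}$, which has dimension $d$. Let $G^-=G\setminus\{\Gamma k\}$ and $G^+=G\setminus\{0\}$. Define $M(y)=G^-$ if $y\le\Gamma k/2$, and $M(y)=G^+$ otherwise. We claim that for all $y,y'$ and all $v\in G$,
$$\ell(M(y'),y)+\ell(M(y),y')\le|y-v|+|y'-v|.\tag{11}$$

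If $y$ and $y'$ are on the same side of $\Gamma k/2$, then the omitted element is nearest to neither, and (11) holds. Otherwise, say $y'\le\Gamma k/2<y$.

- If $v\notin\{0,\Gamma k\}$, both lists contain $v$.
- If $v=\Gamma k$, both lists contain $v-\Gamma$. Compared with $v$, this entry is $\Gamma$ closer to $y'$ and at most $\Gamma$ farther from $y$.
- The case $v=0$ is symmetric.

This proves (11). Now run Algorithm 1 with this $M$, with $\Lambda=G$ and $n=\lceil4\Gamma d/\varepsilon\rceil$, and without the candidates $\mu_u$.

By (11), a seen point has nonpositive expected excess loss. An unseen point has excess loss at most $\Gamma$. Hence $n\,\mathbb EX_x\le\Gamma\lambda_xe^{-\lambda_x}\le\Gamma$. The candidate from the last paragraph of Section 4.3 therefore has expected excess error at most $\varepsilon/4$, and the same variance bound applies. The sample size is $O(\gamma d/\varepsilon)$, which is $O(\gamma d/(\varepsilon q^{3/2}))$ because $q\le500$. ∎
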